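# The Strength of Influence Governs the Cost of Planning in Small, Observed Local Models

Claude

*Autonomous unpublished manuscript*

## Abstract

Influence-based abstraction replaces a large multiagent system by a small local model and an *influence*, without loss in value. However, the influence conditions on a history, so the number of states remains exponential in the horizon $H$. In this paper we ask when planning is nevertheless cheap. We consider an agent that observes its local variables and can query the influence at any history. We define the *strength* $\kappa$ of the influence as the feedback capacity of the channel from the agent to the variables whose history must be kept. If the remaining local variables take $k$ joint values and a bound on $\kappa$ is given, then $\varepsilon$-optimal planning takes time $\exp((1+\kappa)(k\ell)^{O(k)})$, where $\ell$ is logarithmic in $H$, $1/\varepsilon$ and the alphabet sizes. The rest of the system can be arbitrarily large, need not mix, and may react to the agent at every stage. For fixed $k$ and polylogarithmic $\kappa$ the time is quasi-polynomial. Conversely, $e^{\Omega(\kappa)}$ queries can be necessary. Even when $\kappa=0$, $2^{H-1}$ queries can be necessary if $k=\Theta(H)$, or, at inverse-polynomial accuracy, if one local bit is hidden.

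## 1. Introduction

Many methods for multiagent planning rest on the hope that an agent with little effect on its surroundings has an easy problem, however complicated those surroundings are. Think of a shopkeeper with a few shelves in a large city. Demand may depend on years of events, and competitors may react to what she does. Still, she changes the city very little. Given a good forecast, should her planning problem be hard?

*Influence-based abstraction* (IBA; Oliehoek, Witwicki, & Kaelbling, 2021) makes this question precise. It shows that a best response can be computed exactly in an *influence-augmented local model* (IALM). The state of this model contains the local variables and the history of a *d-separating set* (d-set) of them. The abstracted variables need not be exogenous: the agent may affect them, and be affected in return. But the number of histories is exponential in the horizon, and so is the cost of general sampling methods (Kearns, Mansour, & Ng, 2002). Savings have therefore been sought in special cases where the history can be compressed. Oliehoek et al. also suggest that a formal notion of *influence strength* could help us understand such problems.

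This paper gives such a notion and shows that it takes the place of the horizon in the exponent. No compression of the history is needed. We assume that the local variables are observed and that the influence can be queried. The contributions are the following:

1. We define the strength $\kappa$ as the amount of information that the agent can send into the d-set. It is zero for exogenous influences, logarithmic in $H$ for a fixed number of one-time events, and constant when the agent can bias a fair coin by $H^{-1/2}$ at every stage.
2. We show that, given a bound on $\kappa$, planning with $k$ local states outside the d-set takes time $\exp((1+\kappa)(k\ell)^{O(k)})$ (Theorem 1).
3. Without any bound on $\kappa$, we show how to compete with all policies that keep the d-set close to a given reference process (Theorem 2).
4. We show that the exponent must grow linearly with $\kappa$, and that neither the bound on $k$ nor observability can be dropped (Theorem 3).
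5. We obtain approximate equilibria in quasi-polynomial time for small event-driven teams in an arbitrary observed environment (Corollary 1).

These results are theoretical. The bound is doubly exponential in $k$, and we do not propose the algorithm for practical use.

Section 2 gives the model and some tools, and Section 3 defines strength. Section 4 treats planning without feedback. Section 5 shows how to remove feedback, by constructing an exogenous process that stays close to the influence under every policy. Section 6 contains the main theorems and the lower bounds. Section 7 treats teams, Section 8 discusses related work, and Section 9 concludes.

## 2. Background

### 2.1 Local Models

We consider IALMs whose d-set is the history of a fixed set of observed variables. We write $u$ for the value of these variables at one stage, and $x$ for the value of the other local variables.

**Definition 1 (Local model).** A *local model* has a horizon $H$ and finite sets $\mathcal U$, $X$ and $A$, with $|X|=k$. A *node* is a string $d$ over $\mathcal U$ of length $|d|\le H$. Its children are the strings $du$, and it is a *leaf* if $|d|=H$. Every non-leaf node has rewards $r(d,x,a)\in[0,1]$ and transition probabilities $P(u,x'\mid d,x,a)$. The agent starts in $(\emptyset,x_0)$ and observes $(d,x)$.

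All value functions in this paper are zero at leaves. The optimal one satisfies
$$V^*(d,x)=\max_a\{r(d,x,a)+\mathbf E_P\,V^*(du,x')\}.$$
With $z=(x,a)$, we factor the transitions as $W_d(u\mid z)\,P(x'\mid d,z,u)$. The second factor is chosen arbitrarily where the first is zero.

A *query* at $d$ returns all rewards and probabilities at $d$. It corresponds to evaluating the influence for one instantiation of the d-set. The dependence on $d$ is arbitrary. Queries and elementary operations on real numbers have unit cost. For an accuracy $\varepsilon\in(0,1)$ we put
$$\ell=\log_2(4kH|\mathcal U||A|/\varepsilon).$$

### 2.2 Nested Simulation

We describe algorithms as if they computed *tables* over all nodes, and then evaluate only the entries that are needed. Entries may carry further indices, such as a state or a starting point.

**Definition 2 (Round).** A *round* computes new tables from queries and earlier tables. Each new entry is either

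1. computed in time $M$, or
2. the expectation, up to an arbitrary error of $1/M$, of such a quantity over a random path from a node to a leaf. The quantity is bounded by $M$, and the path probabilities come from an earlier table.

In all our uses $M=2^{O(k^2\ell)}$ suffices, and there are at most $2^M$ entries in total.

**Lemma 1.** *Any entry of a $D$-round computation can be obtained with $M^{O(D)}$ time and queries. All answers come from one execution, which respects all error bounds with probability at least $1-2^{-M}$.*

*Proof.* Estimate each expectation from $O(M^5)$ fresh paths. Conditioned on the earlier tables, Hoeffding's inequality bounds its failure probability by $2^{-2M}$. Now take a union bound. To obtain an entry, evaluate recursively the $M^{O(1)}$ earlier entries that it uses, and store all results. ∎

It therefore suffices to count rounds.

### 2.3 Change of Measure and Upper Solutions

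Let $h^2(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. Then $h$ is a metric and $h^2(P,Q)\le \mathrm{KL}(P\|Q)$. We will use the function $\phi(t)=1-(1-t)^2$. On $[0,1]$ it is concave and increasing, with $\phi(t)\le 2t$. Its slope is at least 1 on $[0,\frac12]$.

**Lemma 2.** *For every function $f$ with values in $[0,1]$,*
$$\mathbf E_Pf^2\ge(\mathbf E_Qf)^2-6h^2(P,Q),\qquad \mathbf E_P\phi(f)\le\phi(\mathbf E_Qf)+6h^2(P,Q).$$

*Proof.* Let $m=\mathbf E_Qf$ and $s^2=\mathbf E_P(f-m)^2$. We have $P-Q=2\sqrt P(\sqrt P-\sqrt Q)-(\sqrt P-\sqrt Q)^2$, so Cauchy–Schwarz gives $|\mathbf E_P(f-m)|\le 2hs+h^2$. Hence
$$\mathbf E_Pf^2-m^2=s^2+2m\,\mathbf E_P(f-m)\ge s^2-4hs-2h^2\ge-6h^2.$$
Applying this to $1-f$ gives the second claim. ∎

Next, consider an equation $V=\max_a\{r+pV\}$. Here $|r|\le R$, and $p(\cdot\mid d,x,a)$ is a measure of mass at most 1 on the pairs $(du,x')$. A table $U$ that is zero at leaves is an *upper solution* if all *costs* $c=U-r-pU$ are nonnegative. Its error $J=U-V$ satisfies $J=\min_a\{c+pJ\}$, so $J\ge0$.

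Suppose $J\le\delta$. A *$\gamma$-step* is a table $L$, zero at leaves, such that
$$L\le c+pL\ \text{ for every action},\qquad J-L\le(1-\gamma)\delta .$$

**Lemma 3.** *Suppose that for any such $U$ and $\delta$ we can compute a $\gamma$-step to accuracy $\xi=\gamma\delta/(6H)$. Then $O(\gamma^{-1}\log(4HR/\varepsilon))$ steps give an upper solution with error at most $\varepsilon$.*

*Proof.* Start with $U=R(H-|d|)$ and $\delta=2HR$. The table $U-L$ is an upper solution. If $\hat L$ is the estimate of $L$, set to zero at leaves, then $U-\hat L+2\xi(H-|d|)$ is one too. Its error is at most $(1-\gamma)\delta+3H\xi=(1-\gamma/2)\delta$. ∎

## 3. Influence Strength

The rest of the system reacts to the agent through the d-set. We therefore view $W_d$ as a channel with input $z$ and output $u$. For a distribution $\mu$ on inputs, let $\mu W_d$ be the output distribution, and let $I_d(\mu)$ be the mutual information in nats.

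**Definition 3 (Strength).** The *strength* of the influence is $\kappa=\max_dC(d)$, where
$$C(d)=\max_\mu\{I_d(\mu)+\mathbf E_{u\sim\mu W_d}\,C(du)\}.$$

Thus $C(d)$ is the largest directed information (Massey, 1990) that can be sent from node $d$ onward. Randomness or memory that the agent cannot affect does not count. In particular, $\kappa=0$ exactly when no $W_d$ depends on $z$, that is, when the d-set is exogenous.

**Proposition 1.** *Let $u=(e,w)$, where $e$ consists of $b$ bits that can only switch on. Suppose that at each node the laws of $w$ under any two inputs have divergence $\mathrm{KL}\le\sigma$. Then $\kappa\le\sigma H+b\ln(H+1)$.*

*Proof.* The information in one stage is at most $I(z;w\mid d)\le\sigma$ plus the entropy of $e$ given $(d,w)$. These entropies sum to at most the entropy of the trajectory of $e$, which takes at most $(H+1)^b$ values. ∎

*Example.* Suppose the agent can bias a fair coin by $H^{-1/2}$ at every stage. Then $\kappa=O(1)$. Yet this feedback cannot be ignored: if heads are rewarded, it is worth about $\sqrt H$ in value.

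## 4. Planning Without Feedback

In this section symbols are drawn from distributions $Q_d$ that the agent does not affect. We use a class of problems that is closed under the reductions below.

**Definition 4 (Exogenous problem).** An *exogenous problem of width $k$* has $k$ states at each node, and a terminal state $\bot$ of value zero. In state $x$ at node $d$, the agent picks an action $a$, sees $u\sim Q_d$, picks a successor $x'$, and gains $g(du,x,a,x')\in[-R,R]$. Thus
$$V(d,x)=\max_a\,\mathbf E_{u}\max_{x'}\{g(du,x,a,x')+V(du,x')\}.$$
The problem is *closed* if $\bot$ is not an allowed successor. A *plan* is a deterministic policy from a given *root* $o=(d_0,x_0)$.

A plan occupies one state $y_d$ at every node $d$ below $d_0$. A plan that is greedy for a table with error $\xi$ loses at most $2H\xi$. Plans are computed for all roots in parallel.

Random local transitions fit this definition. For each $(d,u)$, realize all of them by inverting their distribution functions at one uniform number. This cuts $[0,1]$ into $O(k^2|A|)$ intervals. Append the interval to $u$, and give a prohibitive gain to every successor except the realized one. Values are unchanged and do not depend on past intervals.

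**Proposition 2.** *For $\varepsilon\le R$, all values of an exogenous problem of width $k$ can be computed to accuracy $\varepsilon$ in $(k\log_2(4HR/\varepsilon))^{O(k)}$ rounds.*

The proof is by induction on the width. A plan that never terminates occupies one state at each node, so deviations from it form a narrower problem. We first solve optimal stopping, then use deviations to improve plans, and finally deal with termination.

### 4.1 Optimal Stopping

The next lemma uses the expansion of Chen and Goldberg (2018). We add a cap that makes it converge geometrically.

**Lemma 4.** *Let $S(d)=\max\{0,\ g(d)+\mathbf E\,S(du)\}$ with $|g|\le R$. An upper solution with error at most $\varepsilon$ can be computed in $O(\log(4HR/\varepsilon))$ rounds.*

*Proof.* Let $U$ be an upper solution with $J\le\delta$. Denote the costs of its two actions by $c_{\rm stop}$ and $c_{\rm go}$, with $c_{\rm stop}=0$ at leaves. On a path from $d$, let $Y_d$ be the minimum of $\delta$ and the least total cost of stopping in hindsight. Put $L(d)=\mathbf E\,Y_d$. We have $Y_d\le c_{\rm stop}(d)$ and $Y_d\le c_{\rm go}(d)+Y_{du}$, so $L$ meets the first condition on a step.

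Suppose $L(d)\le\delta/16$, and consider the following rule. Stop as soon as this gives total cost at most $\delta/4$. Otherwise continue, unless that would bring the total above $\delta/4$. In that case switch to an optimal policy, at further expected cost at most $\delta$. A switch requires $Y_d>\delta/4$, which has probability at most $1/4$. Hence $J(d)\le\delta/2$. So $L$ is a $\frac1{16}$-step, and Lemma 3 applies. ∎

### 4.2 Improving a Plan

**Lemma 5.** *Let $y$ be a plan from $o$ that never enters $\bot$, with value $V^y$. Let $N=\lceil\log_2(8H^2R/\varepsilon)\rceil$. We can find a plan of value at least*
$$V^y+\frac{V(o)-V^y-\varepsilon}{2N}$$
*with $O(N)$ rounds and $N$ calls to a solver for width $k-1$. These calls have gains $O(H^2R)$ and accuracy $\Omega(\varepsilon/(NH^2))$.*

*Proof.* Let $\psi(d)$ be the value of following $y$ from $d$. An *excursion* from $d$ is a plan from $(d,y_d)$ that is cut off at its first return to $y$, say at node $s$. Its *profit* is
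$$\mathbf E[\text{gains}+\mathbf 1_{\rm return}\,\psi(s)]-\psi(d).$$
It *covers* the non-leaf nodes strictly between $d$ and $s$, or all later non-leaf nodes if it does not return. Every plan from $o$ is a concatenation of excursions. Call their starting nodes *free*. The value of the plan is $V^y$ plus the expected sum of their profits.

Given prices $p\ge0$ on non-leaf nodes, let $\Gamma_p(d)$ be the maximum, over excursions from $d$, of profit minus expected price of the covered nodes. Then $\Gamma_p\le2HR$, and $\Gamma_p$ is nonincreasing in $p$. Following $y$ for one step shows that $\Gamma_p\ge0$.

*Computing excursions.* Let $m(s)$ be $\psi(s)$ plus the expected sum of prices from $s$ onward, including $p(s)$. Since the path is exogenous, profit minus price equals
$$\mathbf E[\text{gains}+\mathbf 1_{\rm return}\,m(s)]-m(d)+p(d).$$
Delete the state $y_s$ at every node, and treat a move to it as termination with extra gain $m(s)$. This is a problem of width $k-1$. Estimate $m$ and solve this problem, both to accuracy $\xi$. Greedy choices then give, for all $d$ at once, an excursion within $O(H\xi)$ of $\Gamma_p(d)$.

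*Updating prices.* Start with $p_1\equiv\varepsilon/(4H)$. For $j=1,\dots,N$, let plan $j$ concatenate the excursions computed for $p_j$, and let $V^y+\Delta_j$ be its value. Obtain $p_{j+1}$ by doubling the price of every node that plan $j$ covers. All prices stay below $4HR$. With sums taken along the random path,
$$\Delta_j\ge\mathbf E\sum_d\big[\mathbf 1_{d\text{ free in }j}\,\Gamma_{p_j}(d)+p_{j+1}(d)-p_j(d)\big]-O(H^2\xi).\tag{1}$$
A node is either free in some plan, or has final price $2^Np_1\ge2HR$. In both cases
$$\Gamma_{p_{N+1}}(d)\le p_{N+1}(d)+\sum_j\mathbf 1_{d\text{ free in }j}\,\Gamma_{p_j}(d).\tag{2}$$
Decompose an optimal plan into excursions, and then apply (2) and (1). This gives
$$V(o)-V^y\le\mathbf E\sum_d[\Gamma_{p_{N+1}}(d)+p_{N+1}(d)]\le2\sum_j\Delta_j+\frac\varepsilon2+O(NH^2\xi).$$
Estimate each $\Delta_j$ to accuracy $\xi$ and return the best plan. The claim follows when $\xi$ is a small constant times $\varepsilon/(NH^2)$. ∎

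In a closed problem no plan enters $\bot$, so the lemma can be iterated. Each application multiplies the bound on $V(o)-V^y-\varepsilon$ by $1-1/(2N)$. This proves:

**Lemma 6.** *In a closed problem, $O(N^2)$ applications of Lemma 5 give a $2\varepsilon$-optimal plan.* ∎

### 4.3 Dealing With Termination

Suppose we know a table $\psi$, zero at leaves and at $\bot$, with $\psi\le V\le\psi+\delta$. Adding $\psi(du,x')-\psi(d,x)$ to each gain changes the values to $V-\psi\in[0,\delta]$. The next lemma shrinks this interval.

**Lemma 7.** *Suppose $0\le V\le\delta\le R$ everywhere. Let $N=\lceil\log_2(160H^2R/\delta)\rceil$, $\theta=1/(8N)$ and $\zeta=\theta\delta/16$. For each root $o$ we can compute a number $t\le V(o)$ such that*
$$V(o)\ge\delta-2\zeta\quad\Longrightarrow\quad t\ge\zeta .$$
*This takes one use each of Lemmas 4, 5 and 6, with gains $O(R)$ and accuracies $\Omega(\zeta)$, and $O(1)$ further rounds.*

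*Proof.* *A plan that never terminates.* Form a closed problem in which termination is followed by a restart at cost $\delta$:
$$g^\circ(du,x,a,x')=\max\{g(du,x,a,x'),\ g(du,x,a,\bot)-\delta\}.$$
Let $y$ be a $\zeta$-optimal plan from $o$ for this problem, and let $\bar g(d)$ be its expected next gain at $d$. Since $V\le\delta$,
$$\bar g(d)+\mathbf E\,V(du,y_{du})\le V(d,y_d).\tag{3}$$
Let $\pi$ be an optimal plan from $o$ in the original problem. Let $\tau$ be the depth at which it enters $\bot$, or $H$ if it never does. In the closed problem one can follow $\pi$, restart in the state of $y$ at depth $\tau$, and then follow $y$. This plan agrees with $y$ after $\tau$, so $\zeta$-optimality gives
$$\mathbf E\sum_{|d|<\tau}\bar g(d)\ge V(o)-\delta-\zeta.\tag{4}$$

Apply Lemma 4 to $\bar g$, obtaining an upper solution $U$ with error at most $\zeta$. By (3) and $V\ge0$, we have $0\le U(d)\le V(d,y_d)+\zeta$. Let $c(d)=U(d)-\bar g(d)-\mathbf E\,U(du)\ge0$. Telescoping and (4) give
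$$\mathbf E\sum_{|d|<\tau}c(d)\le U(d_0)+\delta-V(o)+\zeta.\tag{5}$$

*A subsidized problem.* Let $T$ be the first node on the path, if any, at which the sum of $c$ from $d_0$ up to and including $T$ exceeds $\theta\delta$. Modify the original problem as follows.

- At each node $d$ before $T$, state $y_d$ gets an extra action. Its gain for the successor $y_{du}$ is the gain of $y$ under $g^\circ$, plus the subsidy $c(d)$. Its gain for any other successor is $\delta$ less.
- At $T$, every move from $y_T$ gains $U(T)$, and every other move gains zero.
- After $T$, all gains are zero.

Let $V'$ be the optimal value at $o$. The gains are bounded by $2R$, and $y$ has value $U(d_0)$ by telescoping. Subsidies total at most $\theta\delta$ on every path. Together with (3) and the bounds on $U$, this gives the upper bound below. Following $\pi$ until $T$ gives the lower bound:
$$V(o)-\delta\Pr(|T|<\tau)\le V'\le V(o)+\theta\delta+\zeta.\tag{6}$$
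Apply Lemma 5 to $y$ in this problem with accuracy $\delta/10$. Let $v$ estimate the value of the resulting plan to within $\zeta$, and put
$$t=\max\{U(d_0)-\zeta,\ v-\theta\delta-2\zeta\}.$$
Then $t\le V(o)$.

*The implication.* Suppose $V(o)\ge\delta-2\zeta$. If $U(d_0)\ge2\zeta$ we are done. Otherwise (5) and Markov's inequality give $\Pr(|T|<\tau)\le5\zeta/(\theta\delta)=5/16$. By (6), $V'\ge0.6\,\delta$. Since $U(d_0)\ge0$, the plan from Lemma 5 has value at least $(V'-\delta/10)/(2N)\ge2\theta\delta$. Hence $t\ge\theta\delta-3\zeta\ge\zeta$. ∎

### 4.4 Proof of Proposition 2

Start with $\psi=-HR$ at non-leaves and $\delta=2HR$. Apply Lemma 7 to the shifted problem, whose gains are bounded by $3HR$. Raise $\psi(o)$ by $\zeta$ at each non-leaf root where $t\ge\zeta$. At the other roots, $V-\psi<\delta-2\zeta$. So $\delta$ can be replaced by $(1-\theta/16)\delta$.

Let $\beta=\log_2(4HR/\varepsilon)$. After $O(\beta^2)$ repetitions we have $\delta\le\varepsilon$. Each repetition uses $O(\beta^3)$ rounds and calls of width $k-1$. Thus the number of rounds satisfies
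$$D_k(\beta)\le O(\beta^5)\,\big(1+D_{k-1}(\beta+O(\log(H\beta)))\big),\qquad D_0=0.$$
The argument stays $O(k^2\beta)$ throughout the recursion, so $D_k(\beta)\le(k\beta)^{O(k)}$. The same bound on the argument justifies our choice of $M$. ∎

## 5. Planning With Feedback

Section 4 compares plans on one common random path. With feedback there is no such path. A direct coupling is too weak as well: in the example of Section 3, two policies can produce different symbols at about $\sqrt H$ stages, although $\kappa=O(1)$.

We proceed in two steps. First we construct a *reference* $Q=(Q_d)$, an exogenous process that is close to the influence under all policies. Then we show that a constant amount of departure from $Q$ can be handled by logarithmically many exogenous problems.

**Definition 5 (Departure).** The *departure* of a policy $\pi$ from $Q$ is
$$\mathbf E^\pi\sum_t h^2\big(W_{d_t}(\cdot\mid x_t,a_t),\,Q_{d_t}\big).$$

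### 5.1 Finding a Reference

Averaging over the inputs at each node does not work. If the agent can trigger a one-time event at will, the averaged process triggers it with probability $1/2$ per stage. The policy that waits then has departure $\Omega(H)$, whereas $\kappa\le\ln(H+1)$. A good reference has to look ahead. We find one by policy iteration on the equation for $C$.

**Lemma 8.** *Given a bound $\kappa$ on the strength, $O(1+\kappa)$ rounds suffice to compute a reference from which every policy, started in any $(d,x)$, has departure at most $4\kappa+1$.*

*Proof.* Put $\omega=1/24$ and $\zeta=\omega/(96H)$. An *input rule* assigns a distribution $\mu_d$ to each node. Its value $F(d)$ is the expected sum of the terms $I_s(\mu_s)$ from $d$ onward, with symbols drawn from $\mu_sW_s$. We have $0\le F\le C$. Start with any rule.

*One iteration.* At node $d$, let $\Lambda(\mu)=I_d(\mu)+\mathbf E_{\mu W_d}F(du)$, and let $\mu^\circ$ maximize this concave function. The Kuhn–Tucker conditions for channel capacity with a linear input cost (Blahut, 1972) state that
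$$\mathrm{KL}(W_d(\cdot\mid z)\,\|\,\mu^\circ W_d)+\mathbf E_{W_d(\cdot\mid z)}F\le\Lambda(\mu^\circ)\quad\text{for all }z.$$
Averaging over $z\sim\mu$ gives
$$\Lambda(\mu)\le\Lambda(\mu^\circ)-\mathrm{KL}(\mu W_d\,\|\,\mu^\circ W_d).\tag{7}$$
Estimate $F$ to within $\zeta$, and maximize the estimated $\Lambda$ to within $\zeta$. This gives a rule $\nu$ with $\Lambda(\nu_d)\ge\Lambda(\mu^\circ)-3\zeta$. Let $F'$ be its value and let $Q_d=\nu_dW_d$. Apply (7) to $\mu$ and to $\nu_d$, and use the triangle inequality for $h$. We obtain, for all $\mu$,
$$\Lambda(\mu)+\tfrac12h^2(\mu W_d,Q_d)\le F(d)+\rho(d),\qquad\rho(d):=\Lambda(\nu_d)+6\zeta-F(d).\tag{8}$$
Taking $\mu=\mu_d$ shows that $\rho\ge0$. The table $G=F'-F+6\zeta(H-|d|)$ satisfies $G=\rho+\mathbf E_QG$, so $G\ge0$.

*A potential.* Let $f=\min\{1,G/\omega\}$ and $S=\omega\,\phi(f)$. Consider a non-leaf node with $G(d)\le\omega/2$. There $f(d)\le\frac12$ and $\mathbf E_Qf\le f(d)-\rho(d)/\omega$. Hence
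$$S(d)\ge\rho(d)+\omega\,\phi(\mathbf E_Qf)\ge\rho(d)+\mathbf E_{\mu W_d}S-\tfrac14h^2(\mu W_d,Q_d),$$
by Lemma 2. Combining this with (8) gives, for all $\mu$,
$$I_d(\mu)+\tfrac14h^2(\mu W_d,Q_d)+\mathbf E_{\mu W_d}(F+S)\le F(d)+S(d).\tag{9}$$

*Progress.* Let $e=\max_d(C-F)$. Where $G\le\omega/2$, apply (9) to the distribution that attains $C(d)$. This shows that $C-F-S$ is at most an average of its values at the children. Where $G>\omega/2$, we have $S\ge3\omega/4$. Backward induction therefore gives
$$C-F\le S+\max\{0,\ e-3\omega/4\}\quad\text{at all nodes}.$$
Note also that $C-F'\le C-F-G+\omega/16$. If $G(d)\le\omega/8$, then $S(d)\le\omega/4$, and we use the displayed bound. If $G(d)>\omega/8$, we use $C-F\le e$. In both cases
$$C(d)-F'(d)\le\max\{5\omega/16,\ e-\omega/16\}.$$

Initially $e\le\kappa$, so after $\lceil384\kappa\rceil$ iterations $e\le5\omega/16$. In the next iteration $G\le e+\omega/16\le\omega/2$, and (9) holds at every non-leaf node. Return this $Q$. Apply (9) with $\mu$ concentrated on the agent's current $(x,a)$, and sum over the stages. The departure is at most $4(\kappa+\omega)$. ∎

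### 5.2 Solving One Epoch

Fix any reference $Q$, put $\eta=1/768$, and define
$$\alpha(d,x,a)=\min\{1,\ h^2(W_d(\cdot\mid x,a),Q_d)/\eta\}.$$
Imagine that each stage is *marked* with probability $\alpha$. An *epoch* lasts until the next mark, so its length depends on the policy. If a table $v$ is collected after the mark, the optimal value $w=\mathcal Tv$ of an epoch solves
$$w(d,x)=\max_a\{r+\alpha\,\mathbf E_Pv+(1-\alpha)\,\mathbf E_Pw\}.\tag{10}$$

**Lemma 9.** *If $|v|\le2H$, then $\mathcal Tv$ can be computed to accuracy $\varepsilon/(8H^2)$ in $(k\ell)^{O(k)}$ rounds.*

*Proof.* Equation (10) has the form of Section 2.3, with $p=(1-\alpha)P$. Take an upper solution with costs $c$ and error $J\le\delta$. Let $\mathbf E_Q$ refer to drawing $u\sim Q_d$ and then $x'\sim P(\cdot\mid d,x,a,u)$. Define
$$f(d,x)=\min\Big\{1,\ \min_a\{c/\delta+(1-\alpha)\,\mathbf E_Qf\}\Big\}.$$
Then $-f$ is the value of an *exogenous* problem of width $k$. In it, the agent terminates with probability $\alpha$, and may also terminate at cost 1. Costs can be truncated at 1, so its gains are $O(1)$. We claim that
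$$L=\delta\max\{0,\ f^2/2-3\eta\}$$
is a $\frac1{256}$-step for (10).

The two laws of $(u,x')$ have the same distance $h$ as their marginals on $u$. By the definition of $\alpha$, we have $(1-\alpha)h^2\le\eta\alpha$. Write $m=\mathbf E_Qf$.

*First condition.* For every action, $f\le c/\delta+(1-\alpha)m$. Since $f\le1$, this and Lemma 2 give
$$f^2\le2c/\delta+(1-\alpha)m^2\le2c/\delta+(1-\alpha)\mathbf E_Pf^2+6\eta\alpha.$$
Equivalently, $f^2/2-3\eta\le c/\delta+(1-\alpha)\mathbf E_P[f^2/2-3\eta]$. As $c\ge0$, it follows that $L\le c+pL$.

*Second condition.* We show by backward induction that
$$J/\delta\le2(\phi(f)+6\eta).\tag{11}$$
This is clear at leaves and where $f\ge\frac12$. Elsewhere, some action has $f=c/\delta+(1-\alpha)m$. The properties of $\phi$ and Lemma 2 give
$$\phi(f)\ge c/\delta+(1-\alpha)\phi(m)\ge c/\delta+(1-\alpha)\mathbf E_P\phi(f)-6\eta\alpha.$$
Add $6\eta$, double, and use the induction hypothesis. This yields $2(\phi(f)+6\eta)\ge(c+pJ)/\delta\ge J/\delta$, which proves (11).

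If $f<\frac18$, then (11) gives $J\le(\frac12+\frac1{64})\delta$. If $f\ge\frac18$, then $L\ge\delta/256$. The claim follows.

By Lemma 3, it now suffices to solve $O(\ell)$ exogenous problems to accuracy $\Theta(1/H)$. Proposition 2 completes the proof. ∎

## 6. The Cost of Planning

We can now state the main results. A *planner* is a randomized algorithm that is told the current $(d,x)$ at each stage and returns an action. Its value is averaged over its own randomness.

**Theorem 1.** *Consider a local model as in Definition 1, with a given upper bound $\kappa$ on its strength. There is a planner with value at least $V^*(\emptyset,x_0)-\varepsilon$ whose time and number of queries are at most*
$$\exp\big((1+\kappa)(k\ell)^{O(k)}\big).$$
*Within the same bound, $V^*(\emptyset,x_0)$ can be estimated to within $\varepsilon$ with probability at least $1-\varepsilon$.*

**Theorem 2.** *Consider a local model of any strength in which every trajectory has total reward at most $B$. Let a number $K$ and query access to a reference $Q$ be given. There is a planner whose value is at least $V^\pi-\varepsilon$ for every policy $\pi$ with departure at most $K$ from the initial state. Its time and number of queries are at most $\exp((1+BK/\varepsilon)(k\ell)^{O(k)})$.*

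### 6.1 Proof of Theorems 1 and 2

Let $v_0=0$ and $v_{n+1}=\mathcal Tv_n$. The map $\mathcal T$ is monotone, is nonexpansive in the maximum norm, and fixes $V^*$. Since rewards are nonnegative, $v_0\le v_1\le\dots\le V^*$. By (10),
$$v_n\le\max_a\{r+\mathbf E_Pv_n\}.\tag{12}$$
By induction on $m$, the value $v_{n+m}$ is at least that of following any policy through its $m$-th mark and then collecting $v_n$. In particular $v_H=V^*$, so we never need $n>H$. A policy with departure $K$ has at most $K/\eta$ marks in expectation. It therefore receives $m$ or more marks with probability at most $K/(\eta m)$.

For Theorem 2, this gives $v_n(\emptyset,x_0)\ge V^\pi-BK/(\eta n)$. We take $n=O(1+BK/\varepsilon)$, so that the loss is at most $\varepsilon/2$.

For Theorem 1, use the reference of Lemma 8 and let $m=\lceil2(4\kappa+1)/\eta\rceil$. From every $(d,x)$, an optimal policy receives $m$ marks with probability at most $\frac12$. Hence
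$$\|V^*-v_{n+m}\|_\infty\le\tfrac12\|V^*-v_n\|_\infty .$$
So $n=O((1+\kappa)\ell)$ gives error at most $\varepsilon/2$.

In both cases we compute the iterates with Lemma 9. Their errors add up to at most $\varepsilon/(8H)$. By (12), the policy that is greedy for the last table has value at least $v_n(\emptyset,x_0)-\varepsilon/4$. It needs $k|\mathcal U|$ entries per stage, which Lemma 1 provides in the stated time. Failure of the estimates costs at most $H2^{-M}\le\varepsilon/4$. The entry at $(\emptyset,x_0)$ is the required value estimate. ∎

### 6.2 Lower Bounds

**Theorem 3.** *Let $H\ge2$. The following worst-case bounds hold for algorithms that estimate the optimal value with success probability $2/3$.*

1. *For every $\sigma\in(0,\frac12]$, models with $k=1$, $|A|=|\mathcal U|=2$ and $\kappa\le4\sigma^2H$ require $\frac13\lfloor e^{\sigma^2(H-1)/2}/8\rfloor$ queries at accuracy $1/4$.*
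2. *Models with $\kappa=0$ and $k,|A|,|\mathcal U|\le8H$ require $2^{H-1}$ queries at accuracy $1/4$.*
3. *Suppose the agent observes only $d$. Then models with $\kappa=0$, $k=2$, $|A|\le64H^2$ and $|\mathcal U|\le8H$ require $2^{H-1}$ queries at accuracy $1/(400H^2)$.*

Thus, for fixed $k$ and $\kappa$ between a large constant and $H$, the exponent in Theorem 1 is optimal up to a polylogarithmic factor.

*Proof.* Let $n=H-1$.

(1) Let $u=a$ with probability $\frac12+\sigma$. The divergence from a fair coin is at most $4\sigma^2$, which bounds $\kappa$ as claimed. A greedy construction gives at least $e^{n/8}$ binary words of length $n$ at pairwise distance at least $n/4$. Keep $m=\lfloor e^{\sigma^2n/2}/8\rfloor$ of them, and choose one at random. The only reward is 1, at the nodes of depth $n$ whose nearest word is the chosen one.

By Hoeffding's inequality, playing that word fails with probability at most $me^{-\sigma^2n/2}\le\frac18$. An algorithm must therefore distinguish this model from the one without rewards. With $j$ queries it sees a difference with probability at most $j/m$, so $j\ge m/3$.

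(2) Take a prime $q\in[4H,8H]$ and let $u$ be uniform on $\mathbb F_q\setminus\{0\}$. Give each node a secret, with $v(du)=v(d)+s(d)u$ for independent uniform slopes $s(d)$. Let $X=A=\mathbb F_q$, $x_0=0$ and $x'=x+au$. The only reward is $\mathbf 1[x=v(d)]$ at depth $n$.

If $v(\emptyset)=0$, playing $a=s(d)$ has value 1. If $x\ne v(d)$, at most one symbol $u$ gives $x'=v(du)$. So for $v(\emptyset)=1$ the value is at most $n/(q-1)\le\frac14$.

Queries reveal secrets only at depth $n$. We claim that the joint law of fewer than $2^j$ secrets at distance $j$ below a node does not depend on that node's secret. For $j=0$ this is vacuous. For $j>0$, at most one child has $2^{j-1}$ or more of them below it, and that child's secret is uniform. The subtrees are independent given the children's secrets, and the induction hypothesis covers all other children. This proves the claim. Hence every transcript of fewer than $2^n$ queries has the same probability in both cases.

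(3) We store the state of (2) in the agent's belief about a hidden bit $y$, initially 0. Identify $\mathbb F_q$ with $\{0,\dots,q-1\}$. An action is a pair $(\hat x,a)$. After it, $y$ is redrawn, and equals 1 with probability $p'=x'/q$, where $x'=\hat x+au\bmod q$. The reward is $\frac12[1-(y-\hat x/q)^2+\chi]$. Here $\chi=\mathbf E_u[p'(1-p')]$ before depth $n$, and $\chi=q^{-2}\mathbf 1[\hat x=v(d)]$ at depth $n$.

If the agent's belief is $p$, then $\mathbf E(y-\hat x/q)^2=p(1-p)+(p-\hat x/q)^2$. The variance cancels against the previous $\chi$, so the expected return is
$$\frac H2+\frac12\,\mathbf E\Big[q^{-2}\mathbf 1[\hat x_n=v(d_n)]-\sum_t(p_t-\hat x_t/q)^2\Big].$$
One false report of the belief costs at least the final bonus. Truthful reports reproduce the model of (2). The two optimal values therefore differ by at least $3/(8q^2)>2/(400H^2)$, and the query bound of (2) applies. ∎

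## 7. Event-Driven Teams

Event-driven models (Becker, Zilberstein, & Lesser, 2004) are among the classes with compact influences reviewed by Oliehoek et al. (2021). That compactness is lost when the agents also face an environment with long memory. Theorem 1 still applies.

Consider a fixed number of agents. Agent $j$ privately observes a state $x_j$ with $k$ values and a known initial value. All agents observe the history $d$ of $u=(u_0,u_1,\dots)$. The transitions factor as
$$P_0(u_0\mid d)\prod_jP_j(u_j,x_j'\mid d,x_j,a_j).$$
The process $P_0$ is arbitrary. For $j\ge1$, the variable $u_j$ consists of at most $b$ bits that can only switch on. The common reward is nonnegative, may depend on $d$ and on all states and actions, and totals at most 1 on every trajectory.

**Corollary 1.** *With probability at least $1-\varepsilon$, agents that share their random bits can compute and execute an $\varepsilon$-Nash equilibrium of such a team in time $\exp((1+b)\varepsilon^{-1}(k\ell)^{O(k)})$.*

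*Proof.* Let each agent $j\ne i$ act on $(d,x_j)$. The probability of a joint trajectory factors over the agents. So, given $d$, their private trajectories are independent. The law of each $x_j$ follows by filtering along $d$, and is set arbitrarily at impossible histories. Hence the best-response problem of agent $i$ is a local model, computable in one round from the other policies. By Proposition 1, its strength is at most $b\ln(H+1)$.

Compute $\varepsilon/4$-optimal responses for all agents, and estimate their improvements to within $\varepsilon/8$. If some estimate is at least $\varepsilon/2$, adopt that response and repeat. Each adoption raises the common value by at least $3\varepsilon/8$, so there are $O(1/\varepsilon)$ repetitions. At the end no agent can gain $\varepsilon$. The numbers of rounds add up, and Lemma 1 gives the bound. ∎

The equilibrium need not be an optimal joint policy.

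## 8. Related Work

### 8.1 Influence and Its Strength

Work that builds on IBA bounds the loss caused by approximate influences (Congeduti, Mey, & Oliehoek, 2021), or uses learned influences for fast simulation (He, Suau, & Oliehoek, 2020; Suau, He, Spaan, & Oliehoek, 2022). It concerns how to obtain the influence. Our results concern the cost of planning once it is available.

Allen and Zilberstein (2009) use mutual information as an empirical predictor of problem difficulty. The capacity from actions to later observations is known as *empowerment* (Klyubin, Polani, & Nehaniv, 2005), and dynamic programs for feedback capacity are studied by Tatikonda and Mitter (2009). The quantity in Definition 3 is thus a familiar one. What we add is its role in the complexity of planning.

### 8.2 Planning by Simulation

Sparse sampling (Kearns et al., 2002) is independent of the number of states, but exponential in the horizon. Exogenous structure has been used to select variables (Chitnis & Lozano-Pérez, 2019) and to speed up learning (Wan, Sinclair, Shah, & Wainwright, 2024). Park and Hanasusanto (2024) obtain polynomial dependence on the horizon for Markovian uncertainty of fixed dimension.

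The closest work is that of Chen and Goldberg (2018). They solve optimal stopping for an arbitrary exogenous process with $\exp(O(\varepsilon^{-2}))H^{O(1/\varepsilon)}$ simulations. Theorem 1 covers general control of a fixed number of states, allows feedback, and is quasi-polynomial in $1/\varepsilon$. On the other hand, it needs probabilities over a finite alphabet, where they need only samples.

### 8.3 Techniques

Iterating upper solutions for stopping problems goes back at least to Chen and Glasserman (2007). The shift of gains in Section 4.3 is potential-based shaping (Ng, Harada, & Russell, 1999). The price doubling in Lemma 5 follows multiplicative methods for packing (Garg & Könemann, 2007). Lemma 2 is a variant of standard variance bounds for the Hellinger distance. Theorem 3 uses secret sharing (Shamir, 1979), the sum-check idea (Lund, Fortnow, Karloff, & Nisan, 1992), and the quadratic scoring rule (Brier, 1950).

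## 9. Conclusion, Discussion and Future Work

We have shown that, for an observed local model with a fixed number of states outside the d-set, the worst-case exponent of planning is the strength of the influence, up to polylogarithmic factors. A long history is not in itself an obstacle. The cost comes from the agent's ability to choose among histories.

This also bears on the choice of a local model. Variables in the d-set that the agent does not affect enter the bound only through $\ell$. Those that it does affect also enter through $\kappa$, and local variables outside the d-set enter through $k$.

Several questions remain. We have not counted the cost of answering a query, which can be a hard inference problem. We have not optimized the dependence on $k$. Finally, Lemma 5 relies on a single agent choosing all deviations, and we do not know whether Theorem 1 extends to two opponents who share control of the local state.

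## References

Allen, M., & Zilberstein, S. (2009). Agent influence and intelligent approximation in multiagent problems. *IAT*.

Becker, R., Zilberstein, S., & Lesser, V. (2004). Decentralized Markov decision processes with event-driven interactions. *AAMAS*.

Blahut, R. E. (1972). Computation of channel capacity and rate-distortion functions. *IEEE Transactions on Information Theory*, 18.

Brier, G. W. (1950). Verification of forecasts expressed in terms of probability. *Monthly Weather Review*, 78.

Chen, N., & Glasserman, P. (2007). Additive and multiplicative duals for American option pricing. *Finance and Stochastics*, 11.

Chen, Y., & Goldberg, D. A. (2018). Beating the curse of dimensionality in options pricing and optimal stopping. arXiv:1807.02227.

Chitnis, R., & Lozano-Pérez, T. (2019). Learning compact models for planning with exogenous processes. arXiv:1909.13870.

Congeduti, E., Mey, A., & Oliehoek, F. A. (2021). Loss bounds for approximate influence-based abstraction. *AAMAS*.

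Garg, N., & Könemann, J. (2007). Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM Journal on Computing*, 37.

He, J., Suau, M., & Oliehoek, F. A. (2020). Influence-augmented online planning for complex environments. *NeurIPS*.

Kearns, M., Mansour, Y., & Ng, A. Y. (2002). A sparse sampling algorithm for near-optimal planning in large Markov decision processes. *Machine Learning*, 49.

Klyubin, A. S., Polani, D., & Nehaniv, C. L. (2005). Empowerment: A universal agent-centric measure of control. *IEEE CEC*.

Lund, C., Fortnow, L., Karloff, H., & Nisan, N. (1992). Algebraic methods for interactive proof systems. *Journal of the ACM*, 39.

Massey, J. L. (1990). Causality, feedback and directed information. *ISITA*.

Ng, A. Y., Harada, D., & Russell, S. (1999). Policy invariance under reward transformations. *ICML*.

Oliehoek, F. A., Witwicki, S., & Kaelbling, L. P. (2021). A sufficient statistic for influence in structured multiagent environments. *Journal of Artificial Intelligence Research*, 70, 789–870.

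Park, H., & Hanasusanto, G. A. (2024). Sample complexity of data-driven multistage stochastic programming under Markovian uncertainty. arXiv:2412.19299.

Shamir, A. (1979). How to share a secret. *Communications of the ACM*, 22.

Suau, M., He, J., Spaan, M. T. J., & Oliehoek, F. A. (2022). Influence-augmented local simulators: A scalable solution for fast deep RL in large networked systems. *ICML*.

Tatikonda, S., & Mitter, S. (2009). The capacity of channels with feedback. *IEEE Transactions on Information Theory*, 55.

Wan, J., Sinclair, S. R., Shah, D., & Wainwright, M. J. (2024). Exploiting exogenous structure for sample-efficient reinforcement learning. arXiv:2409.14557.
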